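# Limits of improved inference for MCP-Mod contrasts with type I censored time-to-event endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias and covariance corrections have been proposed to bring the type I error of MCP-Mod contrast tests closer to its nominal value in the censored Weibull model. We determine how close any test, possibly randomized, can come. We consider one fixed contrast among $k\ge3$ doses, with $n$ subjects per dose, known shape and a common censoring time. The size error is the largest absolute difference between the rejection probability and the nominal level when the contrast is zero. For almost every contrast, a size error of at most $\exp(-n^\gamma)$ is compatible with the limiting local power of the Wald test if and only if $\gamma<1+1/\{2(k-2)\}$. Between this threshold and $1+1/(k-2)$, the smallest detectable effect is $n^{(k-2)(\gamma-1)-1+o(1)}$. Beyond the second threshold, power tends to the nominal level at every fixed alternative. These limits come from Diophantine approximation of the contrast coefficients. For the five-dose beta contrast of Diniz, Gallardo and Magalhães, the thresholds are $7/6$ and $4/3$.

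## 1 Introduction

Dose-finding studies look for a dose-response signal before they estimate a target dose. In the MCP-Mod framework of Bretz et al. [1], each candidate curve supplies a contrast of the dose-specific responses, and the signal is established by testing these contrasts. Pinheiro et al. [2] carried the framework over to general parametric models, where the tests rest on a normal approximation.

Diniz et al. [3] refined this approximation for censored Weibull data. They combined the bias corrections of Cox and Snell [4] and Firth [5] with first- and second-order covariance matrices, and their simulations showed that this can remove the inflation of the type I error. Magalhães and Gallardo [6] had corrected the likelihood ratio, score and gradient statistics in the same model. Pin et al. [7] later gave randomization tests for MCP-Mod. These are exact when dose has no effect at all, which is a smaller hypothesis than the vanishing of one contrast.

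In exponential families, conditioning can give exact and asymptotically efficient tests, as in Michel [8]. Approximate conditioning [9] and the parametric bootstrap [10] are alternatives whose errors decrease as powers of $n$. We are not aware of a result giving the best accuracy that a powerful test of a contrast can have under type I censoring.

Our aim is to find this accuracy. We give a necessary and sufficient condition for a prescribed size error to be attainable with no first-order loss of power, and we find the power that remains when a smaller error is demanded. The lower bounds apply to all tests, and the matching tests are constructed.

Several ideas come from earlier work. The study of similar tests by analytic continuation of the power function is due to Linnik [11]. Coman and Poletsky [12] and Kadyrov and Lawrence [13] showed that Diophantine approximation controls how small a polynomial can be on an exponential curve. Theirs are the closest analytic results, but they do not involve the constraints that a test must satisfy, and their rates differ from ours. Our construction adapts the device of Schuchman [14], who removed quantization effects by adding noise whose characteristic function has prescribed zeros.

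Section 2 sets out the model and Section 3 the testing problem. Section 4 states the results, Section 5 applies them to the design of [3], and Section 6 concludes. Complete proofs are in the supplemental material that follows the references.

## 2 Censored Weibull distribution

Each of $k\ge3$ doses is given to $n$ independent subjects. A lifetime $T$ at dose $j$ has survival function $\exp\{-(t/\lambda_j)^{1/\sigma}\}$, with $\beta_j=\log\lambda_j$ unknown. As in the derivations of [3], $\sigma$ is known. Follow-up ends at a fixed time $L<\infty$.

The variable $X=\min\{(T/L)^{1/\sigma},1\}$ is exponential with rate $\theta_j=(L/\lambda_j)^{1/\sigma}$, censored at 1. It has density $\theta_je^{-\theta_jx}$ on $(0,1)$ and mass $e^{-\theta_j}$ at 1. We use the parameter $\eta\in\mathbb R^k$ given by
$$\eta_j=\log\theta_j=(\log L-\beta_j)/\sigma .$$
The Fisher information for $\eta_j$ is $nw(\theta_j)$, where $w(\theta)=1-e^{-\theta}$.

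Exponentials of vectors are taken coordinatewise. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\mathbf 1$ for the vector of ones.

## 3 MCP-Mod contrasts

### 3.1 MCP-step

Fix $\alpha\in(0,1)$ and a contrast $c\in\mathbb R^k$ with $c\cdot\mathbf 1=0$ and $|c|=1$. After a change of sign, the hypotheses for one candidate model in [3] are
$$H_0:c\cdot\eta=0\qquad\text{against}\qquad H_1:c\cdot\eta>0 .$$
A test $\varphi$ is a measurable function of the data with values in $[0,1]$. Its *size error* on $B\subset\mathbb R^k$ is
$$\varepsilon(\varphi;B)=\sup\{|E_\eta\varphi-\alpha|:\eta\in B,\ c\cdot\eta=0\},\qquad \varepsilon(\varphi)=\varepsilon(\varphi;\mathbb R^k).$$

Let $s_n(\eta)^2=\sum_jc_j^2/\{nw(\theta_j)\}$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests is *efficient* if
$$E_{\eta_n}\varphi_n\to\Phi(h-z_\alpha)$$
for every bounded sequence $\eta_n$ with $c\cdot\eta_n/s_n(\eta_n)\to h\in\mathbb R$. This is the limiting power of the one-sided Wald test, with or without the corrections of [3].

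### 3.2 Arithmetic of the contrast

Let $d+1$ be the dimension over $\mathbb Q$ of the span of $c_1,\dots,c_k$, so that $0\le d\le k-2$. **We assume throughout that $d\ge1$**, that is, $c$ is not proportional to an integer vector. For $R\ge1$ define
$$\zeta(R)=\min\{|c\cdot m|:m\in\mathbb Z^k,\ |m|_\infty\le R,\ c\cdot m\ne0\}.$$
Lemma 1 shows that $\zeta(R)\le4kR^{-d}$. We call $c$

- *of finite type* if, for some $\kappa$, $\zeta(R)\ge R^{-\kappa}$ for all large $R$;
- *extremal* if this holds for every $\kappa>d$;
- *badly approximable* if $\inf_{R\ge1}R^d\zeta(R)>0$.

By the Borel–Cantelli lemma, almost every contrast is extremal with $d=k-2$.

## 4 Limits of improved inference

### 4.1 Accuracy without loss of power

**Theorem 1.** *Let $c$ be of finite type, and let $N_n/n\to\infty$ with $N_n\le n^2$. There is an efficient sequence of tests with $\varepsilon(\varphi_n)\le e^{-N_n}$ for all large $n$ if and only if*
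$$\sqrt n\,\zeta(AN_n/n)\to\infty\quad\text{for every }A>0.\tag{1}$$

For a badly approximable contrast, (1) says exactly that
$$N_n=o\big(n^{1+1/(2d)}\big).$$
For an extremal contrast, efficient tests with size error at most $\exp(-n^\gamma)$ exist if and only if $\gamma<1+1/(2d)$. Values of $\gamma$ outside $(1,2]$ are covered by monotonicity.

### 4.2 The cost of greater accuracy

**Theorem 2.** *Let $\gamma>1+1/(2d)$ and put $b^*=1-d(\gamma-1)$, so that $b^*<1/2$.*

*(a) Let $c$ be of finite type and let $B$ be any neighborhood of a null point $\eta^0$. Suppose that $\varepsilon(\varphi_n;B)\le\exp(-n^\gamma)$ for all large $n$. Then, for every $W>0$ and every $b\ge0$ with $b>b^*$,*
$$\sup_{|t|\le Wn^{-b}}|E_{\eta^0+tc}\,\varphi_n-\alpha|\to0 .$$

*(b) Let $c$ be extremal and $\gamma<1+1/d$. There are tests with $\varepsilon(\varphi_n)\le\exp(-n^\gamma)$ for all large $n$ such that $E_{\eta_n}\varphi_n\to1$ whenever $\eta_n$ is bounded and $c\cdot\eta_n\ge n^{-b}$ for some $b<b^*$.*

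Thus the detection boundary moves from $n^{-1/2}$ to $n^{-b^*+o(1)}$. When $\gamma>1+1/d$ we may take $b=0$ in (a), so a test with $\varepsilon(\varphi_n)\le\exp(-n^\gamma)$ has limiting power $\alpha$ at every fixed alternative.

Part (a) asks for accuracy only near one null point, while the tests of Theorems 1 and 2(b) are accurate on the whole null hypothesis. The critical exponents are therefore not caused by extreme hazards.

**The lower bound.** The power function is entire in $\theta$, so it has period $2\pi i$ in each $\eta_j$. Accuracy $e^{-N}$ on $H_0$ then forces the power along $\eta^0+zc$ to be close to $\alpha$ at the complex points $z=2\pi i\,c\cdot m$, for $|m|$ up to about $N/n$. Efficiency is lost once such a point comes within $O(n^{-1/2})$ of the origin.

**The construction.** We reduce the data to counts and start from a conditional test in an approximating normal model. We then smooth that test with noise whose transform vanishes at the same points. Poisson summation gives the size error.

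### 4.3 Wald-type tests

The tests we construct are randomized, and this is necessary.

**Proposition 1.** *For every neighborhood $B$ of a null point there is $C<\infty$ such that $\varepsilon(\varphi;B)\ge e^{-Cn}$ for every $n$ and every nonrandomized test $\varphi$.*

This applies to a Wald statistic with bias and covariance corrections of any order.

## 5 Application to the five-dose study

Diniz et al. [3] used doses $x=(0,5,25,50,100)$ and five candidate curves $f$. We fix each optimal contrast in advance, using the covariance matrix under a flat curve. Then $c$ is proportional to $(f(x_j)-\bar f)_j$, where $\bar f$ is the mean of the $f(x_j)$. With $y_j=f(x_j)-f(0)$, the number $c\cdot m$ is a fixed multiple of
$$\sum_{j=2}^5l_jy_j,\qquad l_j=5m_j-m\cdot\mathbf 1,\qquad |l|_\infty\le10|m|_\infty .$$
Hence $c$ is extremal with $d=3$ provided the $y_j$ are linearly independent over $\mathbb Q$ and, for each $\kappa>3$,
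$$|l\cdot y|\ge|l|_\infty^{-\kappa}\quad\text{for all but finitely many }l\in\mathbb Z^4.\tag{2}$$

We use two known theorems. Schmidt [15] proved (2) for real algebraic numbers that are linearly independent over $\mathbb Q$. Kleinbock and Margulis [16] proved it for almost every value of a real parameter, when the $y_j$ are analytic functions of that parameter on an interval and are linearly independent over $\mathbb R$. Rational independence then also holds outside a countable set of parameter values.

**Beta model.** Taking the tabulated parameters of [3] as exact, $f(x)\propto x^{0.749}(120-x)^{1.049}$. The four $y_j$ are then rational multiples of monomials $\prod_pp^{e_p/1000}$ over primes $p$, with $0\le e_p<1000$. These monomials are distinct, because 23, 19 and 7 occur only at doses 5, 25 and 50, respectively. Distinct monomials of this form are linearly independent over $\mathbb Q$ by Besicovitch [17]. Schmidt's theorem applies.

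**Exponential model.** The $y_j=e^{x_j/\delta}-1$ are linearly independent analytic functions of $\delta>0$.

**Logistic model.** For fixed $\delta>0$, the $y_j$ are rational functions of $e^{ED_{50}/\delta}$. Only $y_j$ has a pole at $-e^{x_j/\delta}$, so they are linearly independent.

Table 1 therefore holds for the beta contrast, for the exponential contrast with almost every $\delta$, and for the logistic contrast with almost every $ED_{50}$. The linear and Emax contrasts of [3] have $d=0$ and are not covered.

| Size error at most $\exp(-n^\gamma)$ | Best attainable power |
|---|---|
| $\gamma<7/6$ | The limiting local power of the Wald test is attained |
| $\gamma=7/6$ | No test is efficient |
| $7/6<\gamma<4/3$ | The detection boundary is $n^{3\gamma-4+o(1)}$ |
| $\gamma>4/3$ | Power tends to $\alpha$ at every fixed alternative |

*Table 1. Accuracy and power for an extremal contrast with $d=3$.*

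For an example of the exact threshold, take doses $0,1,2$ and $f(x)=\sqrt x$. The contrast is badly approximable with $d=1$, because $|l_1^2-2l_2^2|\ge1$ for nonzero integer vectors $l$. Efficient tests with size error $e^{-N_n}$ exist precisely when $N_n=o(n^{3/2})$.

## 6 Concluding Remarks

We have found how far the type I error of a censored Weibull contrast test can be corrected. For an extremal irrational contrast, the size error can be made smaller than every exponential $e^{-Cn}$ with no first-order loss of power. Local power disappears beyond the exponent $1+1/(2d)$, and all power disappears beyond $1+1/d$.

The obstruction comes from the fixed end of follow-up, and it is present however light the censoring. Without censoring, the contrast of the logarithms of the totals $\sum X$ at each dose is an exact pivot for every $c$.

Our results concern the absolute deviation from $\alpha$ under a single contrast hypothesis. They do not restrict tests that are only required to be conservative, or tests of the flat curve alone. They are asymptotic, and we do not propose the constructed tests for 5 to 25 subjects per dose. The boundary case $\gamma=1+1/d$ and constructions for unknown $\sigma$ are not settled here.

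---

# Supplemental material

The letter $C$ denotes positive constants that do not depend on $n$.

## S1 Details about the lower bounds

### S1.1 Three lemmas

**Lemma 1.** *For $R\ge1$ and $0<r\le1$, the interval $[0,r]$ contains at least $rR^d/(2k)$ distinct numbers $c\cdot m$ with $m\in\mathbb Z^k$ and $|m|_\infty\le R$. Consequently $\zeta(R)\le4kR^{-d}$.*

*Proof.* Choose $d+1$ rationally independent coordinates of $c$. Vectors supported on them, with entries in $\{0,\dots,\lfloor R\rfloor\}$, give at least $R^{d+1}$ distinct values in an interval of length $kR$. Cover that interval by at most $2kR/r$ intervals of length $r$. In one containing the most values, subtract the smallest value from all of them.

For the last claim take $r=4kR^{-d}$ if this is at most 1. Otherwise use $\zeta\le1$. ∎

**Lemma 2.** *For any test, the function $F$ defined by $F(e^\eta)=E_\eta\varphi-\alpha$ extends to an entire function on $\mathbb C^k$, and*
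$$|F(\theta)|\le\exp\Big\{n\sum_j(|\theta_j|-\operatorname{Re}\theta_j)\Big\}\le\exp\Big(2n\sum_j|\theta_j|\Big).$$

*Proof.* The likelihood is entire in $\theta$ and the sample space is bounded, which gives the extension. For one observation with complex rate $\theta$, put $a=\operatorname{Re}\theta$ and $y=|\theta|-a\ge\max(0,-a)$. The corresponding complex measure has total variation
$$|\theta|\int_0^1e^{-ax}dx+e^{-a}=1+y\int_0^1e^{-ax}dx\le1+y\int_0^1e^{yx}dx=e^y .$$
Multiply over the observations and use $|\varphi-\alpha|\le1$. ∎

For a null point $\eta^0$, put
$$G(z)=F(e^{\eta^0+zc}),\qquad \tau=n\sum_je^{\eta^0_j}.$$
Lemma 2 and $1-\cos y\le y^2/2$ show that, on each fixed bounded subset of $\mathbb C$,
$$|G(z)|\le\exp(Cn|z|^2).\tag{3}$$

We also use a form of the three circles theorem. Let $g$ be entire and $0<T\le Y$. Suppose that $|g|\le M_0$ on $[-T,T]$ and $|g|\le M_1$ for $|z|\le5Y$. Then
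$$|g(z)|\le M_0^{\omega}M_1^{1-\omega}\quad(|z|\le Y),\qquad \omega=\omega(T,Y)=\frac1{1+\log(3Y/T)}.\tag{4}$$
To see this, apply Hadamard's theorem to $g(T(s+s^{-1})/2)$ on the circles $|s|=1$, $3Y/T$ and $3eY/T$. Their images are $[-T,T]$, an ellipse enclosing $|z|\le Y$, and an ellipse inside $|z|\le5Y$.

The next lemma transfers accuracy on the real null hypothesis to points of the imaginary axis.

**Lemma 3.** *Let $0<T\le Y$. Suppose that $|F(e^\eta)|\le\varepsilon$ for all null $\eta$ with $|\eta-\eta^0|_\infty\le4T$. Put $T_0=\min(T,1/2)$, $\omega_0=\omega(T_0,2)$ and $\omega_1=\omega(T,Y)$. For every integer $J\ge1$ and every $m\in\mathbb Z^k$ with $2\pi|m|\le Y$,*
$$|G(2\pi i\,c\cdot m)|\le J\varepsilon^{\omega_0\omega_1}e^{22\tau+5JY}+2e^{6\tau-J}.$$

*Proof.* Write $2\pi m=2\pi(c\cdot m)c+yv$, where $v$ is a real unit vector orthogonal to $c$ and $0\le y\le Y$. Expand $F=\sum_{l\ge0}F_l$ in homogeneous polynomials, and put $g_l(z)=F_l(e^{\eta^0+zv})$. Since $e^{2\pi im}=\mathbf 1$,
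$$G(2\pi i\,c\cdot m)=\sum_{l\ge0}g_l(-iy).\tag{5}$$

For $z\in[-T,T]$ let $\theta=\exp(\eta^0+zv-T\mathbf 1)$, so that $n\sum_j\theta_j\le\tau$. Because $c\cdot\mathbf 1=0$, every positive multiple $t\theta$ satisfies the null hypothesis. If $t$ is real and $|t-1|\le T_0$, then $|\log t|\le2T$, and so $|F(t\theta)|\le\varepsilon$. For complex $t$ with $|t-1|\le10$, Lemma 2 gives $|F(t\theta)|\le e^{22\tau}$.

By (4), $|F(t\theta)|\le\varepsilon^{\omega_0}e^{22\tau}$ for $|t-1|\le2$. Cauchy's estimate on $|t|=1$ yields
$$|F_l(\theta)|\le\varepsilon^{\omega_0}e^{22\tau}\qquad(l\ge0).\tag{6}$$
By homogeneity, $|g_l|\le\varepsilon^{\omega_0}e^{22\tau+lT}$ on $[-T,T]$.

For complex $z$, apply Cauchy's estimate and Lemma 2 at $\exp(\eta^0+zv-|z|\mathbf 1)$. This gives $|g_l(z)|\le e^{2\tau+l|z|}$. A second use of (4) gives
$$|g_l(-iy)|\le\varepsilon^{\omega_0\omega_1}e^{22\tau+5lY}.$$
Use this in (5) for $l<J$. For $l\ge J$, note that the coordinates of $e^{\eta^0-iyv}$ have moduli $e^{\eta_j^0}$. Cauchy's estimate on $|t|=e$ then gives $|g_l(-iy)|\le e^{2e\tau-l}$, and these terms sum to at most $2e^{6\tau-J}$. ∎

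*Proof of Proposition 1.* The constant $F_0+\alpha$ is the value of $\varphi$ when no death is observed. Hence $|F_0|\ge\min(\alpha,1-\alpha)$ for a nonrandomized test. Apply (6) with $l=0$ and a fixed small $T$. ∎

### S1.2 Necessity in Theorem 1

Suppose that the tests exist and that (1) fails for some $A$. Put $R_n=AN_n/n$, and pass to a subsequence on which $\sqrt n\,\zeta(R_n)$ has a finite limit.

Take $\eta^0=(\log\theta_0)\mathbf 1$ with $\theta_0>0$ fixed, so that $\tau=kn\theta_0$. Let $G_n$ be the function $G$ of $\varphi_n$. Apply Lemma 3 with
$$T=Y=2\pi\sqrt k\,R_n,\qquad J=\lceil7\tau\rceil,\qquad\varepsilon=e^{-N_n}.$$
For large $n$, $\omega_0\omega_1$ is a positive absolute constant, whereas
$$\log J+22\tau+5JY=\{70\pi k^{3/2}A\theta_0+o(1)\}N_n .$$
Choose $\theta_0$ so that $70\pi k^{3/2}A\theta_0<\omega_0\omega_1$. Then, for large $n$,
$$|G_n(2\pi i\zeta(R_n))|\le3e^{-kn\theta_0},\qquad|G_n(0)|\le e^{-N_n}.\tag{7}$$

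Let $s_n=s_n(\eta^0)$ and $H_n(h)=G_n(s_nh)$. By (3), the $H_n$ are locally uniformly bounded on $\mathbb C$. By efficiency they converge on $\mathbb R$ to $\Phi(h-z_\alpha)-\alpha$. Vitali's theorem gives locally uniform convergence on $\mathbb C$, together with that of the derivatives.

The numbers $y_n=2\pi\zeta(R_n)/s_n$ converge to some $y\in[0,\infty)$. Since $c$ is of finite type and $R_n\le An$, we have $y_n\ge n^{-C}$. By (7),
$$0=\lim_n\frac{H_n(iy_n)-H_n(0)}{iy_n}=\lim_n\int_0^1H_n'(ity_n)\,dt=\Phi'(z_\alpha)\int_0^1u(t)e^{iat}\,dt,$$
where $u(t)=e^{t^2y^2/2}$ and $a=yz_\alpha$.

If $a=0$, the last integral is positive. If $a\ne0$, then $u'>0$ on $(0,1]$ and
$$ia\int_0^1u(t)e^{iat}dt=u(1)e^{ia}-\Big\{1+\int_0^1u'(t)e^{iat}dt\Big\}.$$
The term in braces has modulus strictly less than $1+\int_0^1u'=u(1)$. So the integral is nonzero in both cases, a contradiction. ∎

### S1.3 Proof of Theorem 2(a)

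Decreasing $b$ or increasing $W$ strengthens the claim, so assume $b<1/2$ and $W\ge2\pi$. Choose $\delta>0$ with $(3d+1)\delta<b-b^*$ and $3\delta<\gamma-1$. Put
$$r=Wn^{-b},\qquad R=n^{\gamma-1-3\delta},\qquad Q=\lceil n^{1-2b+\delta}\rceil,\qquad J=\lceil n^{1+2\delta}\rceil .$$

For large $n$,
$$n^{-b}R^d/(2k)=n^{1-b^*-b-3d\delta}/(2k)\ge Q .$$
Lemma 1 therefore supplies $Q$ distinct points $z_l=2\pi i\,c\cdot m_l$ with $|z_l|\le r$ and $|m_l|_\infty\le R$. Their mutual distances are at least $\zeta(2R)\ge n^{-C}$.

Apply Lemma 3 with $Y=2\pi\sqrt kR$ and a fixed $T$ small enough for $B$. Here $\omega_0\omega_1\ge1/(C\log n)$, $\tau=O(n)$ and $JY=O(n^{\gamma-\delta})$. Hence, for large $n$,
$$|G_n(z_l)|\le\exp(-n^{1+2\delta}/2)\qquad(1\le l\le Q).$$

On $|z|\le r$, the Lagrange polynomial interpolating $G_n$ at these points is bounded by
$$Q(2Wn^C)^Q\exp(-n^{1+2\delta}/2).$$
This tends to zero because $Q\log n=o(n^{1+2\delta})$. The interpolation remainder is
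$$\frac1{2\pi i}\oint_{|s|=5r}\frac{G_n(s)}{s-z}\prod_{l=1}^Q\frac{z-z_l}{s-z_l}\,ds .$$
By (3), its modulus is at most $\tfrac54\,2^{-Q}\exp(Cnr^2)$. This also tends to zero, because $Q\to\infty$ and $Q/(nr^2)\to\infty$. Thus $\sup_{|z|\le r}|G_n(z)|\to0$. ∎

## S2 Details about the construction

We treat two cases together.

- **Case I:** $N=N_n$ satisfies the hypotheses of Theorem 1 and condition (1).
- **Case II:** $N=n^\gamma$, under the hypotheses of Theorem 2(b).

In both cases $N/n\to\infty$ and $N\le n^2$. We first build a test $\varphi_{n,K}$ for a fixed integer $K\ge2$. Constants $C$ may depend on $K$. Put
$$\delta_K=\frac{e^{-K}}{32K},\qquad R=\frac{2N}{\delta_Kn},\qquad J=\lceil N\rceil,\qquad\zeta_*=\zeta(2R),$$
$$\Lambda=\{c\cdot m:m\in\mathbb Z^k,\ |m|_\infty\le R\}\cap(0,\infty).$$
The $l$th smallest element of $\Lambda$ is at least $l\zeta_*$, and $\Lambda$ has at most $(2R+1)^k$ elements. Therefore
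$$\sum_{\nu\in\Lambda}\nu^{-2}\le2\zeta_*^{-2},\qquad \ell:=\sum_{\nu\in\Lambda}\nu^{-1}\le C\zeta_*^{-1}\log n.\tag{8}$$
In Case I, $\zeta_*^{-1}=o(\sqrt n)$. In Case II, $\ell\le n^{1-b^*+o(1)}$ with $b^*>0$. So $\ell=o(n)$ in both cases.

### S2.1 Reduction to counts

Use the first $\lfloor n/K\rfloor$ subjects at each dose as a pilot sample, with maximum likelihood estimator $\tilde\eta$. If $\tilde\eta\notin[-K,K]^k$, set $\varphi_{n,K}=\alpha$. Otherwise put $\tilde\theta=e^{\tilde\eta}$, $n'=n-\lfloor n/K\rfloor$ and
$$\psi=c\cdot\tilde\eta,\qquad\mu_j=(1-K^{-1})n'w(\tilde\theta_j),\qquad t_j=\mu_j/\tilde\theta_j .$$
Then $4K\delta_Kn\le\mu_j\le n$. Define the box
$$\mathcal B=\{x\in\mathbb R^k:|x_j-\mu_j|\le\mu_j/(2K)\text{ for all }j\}.$$

For the remaining $n'$ subjects at dose $j$, let $S_j(s)=\sum\min(X,s)$ be the total time on test up to $s$. Let $\Omega_j=\{S_j(1)>t_j\}$ and $\Omega=\bigcap_j\Omega_j$. Let $Z_j$ be the number of observed deaths at times $s$ with $S_j(s)\le t_j$.

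Write $P_\eta(x)$ for the joint mass function of independent Poisson variables with means $t_j\theta_j$, and put $\tilde P=P_{\tilde\eta}$.

**Lemma 4.** *Given the pilot, $\Pr_\eta(\Omega,Z=x)=p(x)P_\eta(x)$, where $p(x)\in[0,1]$ does not depend on $\eta$. Moreover, $p\to1$ uniformly on $\mathcal B\cap\mathbb Z^k$ and in $\tilde\eta\in[-K,K]^k$.*

*Proof.* By independence it suffices to consider one dose, and we drop its index. For uncensored exponential lifetimes, the increments of the total time on test between successive deaths are independent exponentials of rate $\theta$ [18]. The values of $S$ at the deaths are thus the first $n'$ points of a Poisson process $\Pi$ of rate $\theta$.

Since $S$ grows at a rate equal to the number at risk, $\Omega$ coincides almost surely with the event
$$\int_0^t\frac{dv}{(n'-\Pi(v))_+}<1,$$
and $Z=\Pi(t)$ on it. Given $\Pi(t)=x$, the points in $[0,t]$ are independent and uniform. So the conditional probability $p(x)$ of this event does not depend on $\theta$. Adding a point increases the integral, so $p$ is nonincreasing.

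Now take $\theta'=(1+K^{-1})\tilde\theta$. At this rate,
$$ES(1)=n'w(\theta')/\theta'\ge t/(1-K^{-2}),\qquad E\Pi(t)=(1+K^{-1})\mu .$$
Both $t$ and $\mu$ are of order $n$, uniformly in the pilot. With $x_0=\lfloor\mu+\mu/(2K)\rfloor$, monotonicity and Chebyshev's inequality give
$$p(x_0)\ge\Pr\nolimits_{\theta'}(\Omega)-\Pr\nolimits_{\theta'}(\Pi(t)<x_0)\to1$$
uniformly. ∎

### S2.2 The test

**The normal model.** Let $\rho$ be the density of $\mathrm N_k(\mu,\operatorname{diag}\mu)$, and put
$$\xi_j(y)=\frac{y_j-\mu_j}{\sqrt{\mu_j}},\qquad\tilde s^2=\sum_j\frac{c_j^2}{\mu_j},\qquad a_j=\frac{c_j}{\tilde s\sqrt{\mu_j}},\qquad\tilde h=\frac\psi{\tilde s}.$$
Thus $|a|=1$. Let
$$\mathcal W=\{\xi:|a\cdot\xi|\le K,\ |\xi-(a\cdot\xi)a|\le K\}.$$
Choose $q$ so that $q+\tilde h$ is the upper $\alpha$-quantile of the standard normal law truncated to $[\tilde h-K,\tilde h+K]$. Define
$$r_0(\xi)=(1-K^{-1})1_{\mathcal W}(\xi)\big(1\{a\cdot\xi>q\}-\alpha\big),\qquad g_0(y)=r_0(\xi(y))\rho(y).$$

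We have $\xi(y+sc)=\xi(y)+s\tilde sa$. As a function of $s$, $\rho(y+sc)e^{-\psi s}$ is therefore proportional to $\exp\{-(a\cdot\xi(y+sc)+\tilde h)^2/2\}$. The choice of $q$ gives
$$\int_{\mathbb R}g_0(y+sc)e^{-\psi s}ds=0\qquad\text{for every }y.\tag{9}$$

**The smoothing noise.** For $\nu\in\Lambda$, let $U_\nu$ have density proportional to $e^{\psi s}$ on $[0,1/\nu]$. Let each coordinate of $V_1\in\mathbb R^k$ be a sum of $J$ uniform variables on $[-1/R,1/R]$. All these variables are independent. Put
$$V_0=\sum_{\nu\in\Lambda}(U_\nu-EU_\nu),\qquad V=V_0c+V_1,\qquad g(x)=Eg_0(x-V).$$
The set $\xi^{-1}(\mathcal W)$ lies within distance $2K\sqrt n$ of $\mu$. Also $|V_0|\le\ell=o(n)$, $J/R\le\delta_Kn$ and $\mu_j/(2K)\ge2\delta_Kn$. Hence, for large $n$ and uniformly in the pilot,
$$\xi^{-1}(\mathcal W)+[-\ell,\ell]c+[-J/R,J/R]^k\subset\mathcal B.\tag{10}$$

**The rejection rule.** Consider the condition
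$$-\alpha\,p\tilde P\le g\le(1-\alpha)\,p\tilde P\quad\text{on }\mathbb Z^k,\tag{11}$$
which depends only on the pilot. If it fails, set $\varphi_{n,K}=\alpha$. If it holds, set
$$\varphi_{n,K}=\alpha+1_\Omega\,\frac{g(Z)}{p(Z)\tilde P(Z)},$$
with $0/0=0$. By (11), this takes values in $[0,1]$.

### S2.3 Size error

**Proposition 2.** *For fixed $K$ and all large $n$, $\varepsilon(\varphi_{n,K})\le e^{-N}$.*

*Proof.* Condition on a pilot in $[-K,K]^k$ for which (11) holds, since the other pilots contribute no error. For a null $\eta$ put $u=\eta-\tilde\eta$, so that $c\cdot u=-\psi$. By Lemma 4,
$$E_\eta(\varphi_{n,K}\mid\text{pilot})-\alpha=\exp\Big\{-\sum_j\mu_j(e^{u_j}-1)\Big\}\sum_{x\in\mathbb Z^k}g(x)e^{u\cdot x}.\tag{12}$$

For $z\in\mathbb C^k$ write $\hat g(z)=\int g(x)e^{z\cdot x}dx$. Then
$$\hat g(z)=\hat g_0(z)\,Ee^{(c\cdot z)V_0}\,Ee^{z\cdot V_1}.$$
The function $g$ has compact support, and it is continuous because $V$ has a density. By Poisson summation, the sum in (12) equals $\sum_{m\in\mathbb Z^k}\hat g(u+2\pi im)$, provided this series converges absolutely. There are three kinds of terms.

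1. If $c\cdot m=0$, then $c\cdot(u+2\pi im)=-\psi$. The factor $\hat g_0$ vanishes by (9).

2. If $c\cdot m\ne0$ and $|m|_\infty\le R$, then $\nu=|c\cdot m|$ belongs to $\Lambda$. The factor contributed by $U_\nu$ is a multiple of $\int_0^{1/\nu}e^{\pm2\pi i\nu s}ds=0$.

3. Let $|m|_\infty>R$. A uniform variable $U$ on $[-1/R,1/R]$ satisfies $|Ee^{zU}|\le e^{|\operatorname{Re}z|/R}\min(1,R/|\operatorname{Im}z|)$. Together with $\int|g_0|\le1$ and (10), this gives
$$|\hat g(u+2\pi im)|\le\Big(\frac R{2\pi|m|_\infty}\Big)^J\sup_{x\in\mathcal B}e^{u\cdot x}.$$

For $J\ge k+1$ the series thus converges absolutely, with sum at most $CR^{k+1}(2\pi)^{-J}\sup_{\mathcal B}e^{u\cdot x}$ in modulus.

If $0\le x_j\le2\mu_j$, then $u_jx_j-\mu_j(e^{u_j}-1)\le\mu_j\le n$ for every real $u_j$. So (12) has modulus at most
$$CR^{k+1}e^{kn}(2\pi)^{-N},$$
uniformly in the null $\eta$ and the pilot. Since $R\le Cn$, $n=o(N)$ and $2\pi>e$, this is eventually at most $e^{-N}$. ∎

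### S2.4 Power

Put $v_n=\min(\zeta_*^{-2},\ell/|\psi|)$, with $\ell/0=\infty$.

**Lemma 5.** *Fix $K$, and consider a sequence of pilot values in $[-K,K]^k$ with $v_n=o(n)$. Then (11) holds for large $n$. Moreover, for each $M>0$,*
$$g(x)/\tilde P(x)-r_0(\xi(x))\to0$$
*uniformly over those $x\in\mathbb Z^k$ for which $|\xi(x)|\le M$ and $\xi(x)$ is at distance at least $1/M$ from $\partial\mathcal W\cup\{a\cdot\xi=q\}$.*

*Proof.* We first show that $\chi(t)=\log Ee^{tV_0}$ satisfies $\chi(t)\le2v_nt^2$ for all real $t$. Hoeffding's lemma and (8) give $\chi(t)\le\zeta_*^{-2}t^2$.

For the other bound let $\psi\ne0$. A density proportional to $e^{bs}$ on an interval of length $l$ has variance
$$\frac1{b^2}-\frac{l^2}{4\sinh^2(bl/2)}\le\min\Big(\frac1{b^2},\frac{l^2}4\Big)\le\frac l{2|b|}.$$
Taking $b=\psi+t$ and $l=1/\nu$, and summing over $\nu$, gives $\chi''(t)\le\ell/|\psi|$ for $|t|\le|\psi|/2$. Also $\chi(0)=\chi'(0)=0$. For $|t|>|\psi|/2$ we have $\chi(t)\le\ell|t|\le2\ell t^2/|\psi|$. This proves the claim.

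Each coordinate of $V_1$ has cumulant generating function at most $Jt^2/(2R^2)$, and $J/R^2=O(n^2/N)=o(n)$. By Chernoff's bound there are $A_n\to\infty$ such that
$$\Pr(|V|\ge t\sqrt n)\le Ce^{-A_nt^2}\qquad(t>0).\tag{13}$$

Let
$$\bar g(x)=(1-K^{-1})E\big[1_{\mathcal W}(\xi(x-V))\rho(x-V)\big].$$
Since $-\alpha\bar g\le g\le(1-\alpha)\bar g$, condition (11) follows once $\bar g\le p\tilde P$ on $\mathbb Z^k$. Outside $\mathcal B$, $\bar g=0$ by (10). Inside $\mathcal B$, $p\to1$ uniformly, and we distinguish two regions.

If $|x-\mu|\le4K\sqrt n$, Stirling's formula gives $\tilde P(x)\sim\rho(x)$, and (13) gives $E\rho(x-V)\sim\rho(x)$. Both hold uniformly. Hence $\bar g/\tilde P\le1-K^{-1}+o(1)$ in this region.

At the other lattice points of $\mathcal B$, Stirling's formula and the inequality $x\log(x/\mu)-x+\mu\le(x-\mu)^2/\mu$ give
$$\tilde P(x)\ge C^{-1}n^{-k/2}e^{-C|x-\mu|^2/n}.$$
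On the other hand,
$$\bar g(x)\le Cn^{-k/2}\Pr(|V|\ge|x-\mu|/2)\le Cn^{-k/2}e^{-A_n|x-\mu|^2/(4n)} .$$
So $\bar g/\tilde P\to0$ uniformly there, and (11) follows.

For the last assertion, $r_0$ is constant on the open ball of radius $1/M$ about $\xi(x)$. By (13), $\xi(x-V)-\xi(x)\to0$ in probability. The ratio $\rho(x-V)/\tilde P(x)$ is bounded and tends to 1 in probability, uniformly over the stated $x$. Taking expectations completes the proof. ∎

**Proposition 3.** *For integers $K>M\ge1$ there are numbers $\Delta(K,M)$, tending to zero as $K\to\infty$ for fixed $M$, such that the following holds whenever $|\eta_n|_\infty\le M$.*

*In Case I, if $c\cdot\eta_n/s_n(\eta_n)\to h\in[-M,M]$, then*
$$\limsup_n|E_{\eta_n}\varphi_{n,K}-\Phi(h-z_\alpha)|\le\Delta(K,M).$$

*In Case II, if $c\cdot\eta_n\ge n^{-b}$ for some $b<b^*$, then*
$$\limsup_n(1-E_{\eta_n}\varphi_{n,K})\le\Delta(K,M).$$

*Proof.* Passing to a subsequence, assume $\eta_n\to\eta^*$. The pilot estimator of $\theta_j$ is the number of deaths divided by the total time on test. The central limit theorem for bounded variables and the delta method give
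$$\sqrt n(\tilde\eta-\eta_n)\Rightarrow\mathrm N_k\big(0,K\operatorname{diag}\{1/w(e^{\eta_j^*})\}\big).$$
Hence $\tilde\eta\in[-K,K]^k$ with probability tending to one. Put $D_j=\sqrt{\mu_j}(\eta_{n,j}-\tilde\eta_j)$. Then
$$D\Rightarrow\mathrm N_k\big(0,K(1-K^{-1})^2I\big),\qquad\frac{s_n(\eta_n)}{\tilde s}\xrightarrow{\ p\ }1-K^{-1},\qquad\frac{c\cdot\eta_n}{\tilde s}=\tilde h+a\cdot D.\tag{14}$$

Also $v_n/n\to0$ in probability. In Case I this follows from (1). In Case II, $\psi/(c\cdot\eta_n)\to1$ in probability because $b<1/2$, and $\ell n^b=o(n)$ because $b<b^*$.

Consider any sequence of pilot values in $[-K,K]^k$ along which $D$ is bounded and $v_n=o(n)$. By Lemma 5, the conditional power eventually equals
$$\alpha+\sum_xP_{\eta_n}(x)\,g(x)/\tilde P(x),\qquad\text{with }|g/\tilde P|\le1 .$$
Under $P_{\eta_n}$, the vector $\xi(x)-D$ converges in law to a standard normal vector $\Gamma$. Along any subsequence on which $D$, $a$ and $q$ converge, the limiting discontinuity set of $r_0$ has measure zero. The second part of Lemma 5 then shows that the conditional power is $\alpha+E_\Gamma\, r_0(D+\Gamma)+o(1)$.

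The conditions on the pilot hold in probability, and all terms are bounded. So, with $\Gamma$ independent of the pilot,
$$E_{\eta_n}\varphi_{n,K}=\alpha+E\,r_0(D+\Gamma)+o(1).$$
The set $\mathcal W$ contains the ball of radius $K$. By (14) and Markov's inequality for the limit law,
$$\limsup_n\big|E_{\eta_n}\varphi_{n,K}-\Pr\{a\cdot(D+\Gamma)>q\}\big|\le\frac1K+\frac{k(K+1)}{K^2}.\tag{15}$$

In Case I, the event in (15) is
$$a\cdot\Gamma+c\cdot\eta_n/\tilde s>q+\tilde h .$$
Its left side converges in law to $\mathrm N((1-K^{-1})h,1)$. By (14), $|\tilde h|\le K/2$ except on an event of limiting probability at most $4(M^2+K)/K^2$. When $|\tilde h|\le K/2$, the truncation interval defining $q$ contains $[-K/2,K/2]$. Then $|q+\tilde h-z_\alpha|$ is bounded by a function of $K$ that tends to zero. This proves the first claim.

In Case II, $\tilde h\to\infty$ in probability by (14), and so $q\to-K$ in probability. The probability in (15) is therefore at least
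$$\Pr(|D+\Gamma|<K/2)-o(1)\ge1-4k(K+1)/K^2-o(1),$$
which proves the second claim. ∎

### S2.5 Sufficiency in Theorem 1 and proof of Theorem 2(b)

In Case I, let $L_M(\varphi)$ be the supremum of $|E_\eta\varphi-\Phi(c\cdot\eta/s_n(\eta)-z_\alpha)|$ over $|\eta|_\infty\le M$ and $|c\cdot\eta|\le Ms_n(\eta)$. In Case II, let it be the supremum of $1-E_\eta\varphi$ over $|\eta|_\infty\le M$ and $c\cdot\eta\ge n^{-b^*+1/M}$. An empty supremum is zero.

Applying Proposition 3 along subsequences of near-maximizers gives
$$\limsup_nL_M(\varphi_{n,K})\le\Delta(K,M)\qquad(M<K).$$
Together with Proposition 2, this lets us choose $n_2<n_3<\cdots$ such that, for all $n\ge n_K$,
$$\varepsilon(\varphi_{n,K})\le e^{-N},\qquad L_M(\varphi_{n,K})\le\Delta(K,M)+1/K\quad(1\le M<K).$$
Set $\varphi_n=\varphi_{n,K}$ for $n_K\le n<n_{K+1}$. Then $\varepsilon(\varphi_n)\le e^{-N}$ for all $n\ge n_2$, and $L_M(\varphi_n)\to0$ for every $M$. In Case I the sequence is efficient, and in Case II it has the power stated in Theorem 2(b). ∎
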